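# A Short Proof of the Optimization Guarantee for Smoothed Weighted Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed weighted ensembling (SWEEN) builds a certifiably robust classifier as a convex combination of $K$ smoothed networks. Liu, Feng, Wang and Dong proved that, when the networks are drawn at random, fitting the weights on $n$ examples with $s$ noise samples brings the risk within $\varepsilon$ of that of the best mixture. Their proof runs through the theory of Rademacher and Gaussian complexities. We give a one-page proof that needs only the variance of a sample mean and the inequalities of Markov and Hoeffding. It also yields a stronger theorem. The sufficient sizes fall from order $K^2/\varepsilon^2$ to $K/\varepsilon^2$ for $n$, and from $\log(Kn)/\varepsilon^2$ to $1/\varepsilon^2$ for $s$. When a best mixture exists, $O(\varepsilon^{-2})$ networks suffice in place of $O(\varepsilon^{-4})$. The number of classes does not appear in the bound.

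## 1 Introduction

Randomized smoothing averages a classifier over Gaussian perturbations of its input, and the averaged classifier comes with a certificate against $l_2$-bounded attacks (Lecuyer et al., 2019; Cohen et al., 2019). The quality of the certificate depends on the classifier being smoothed. Liu et al. (2020) proposed smoothing a weighted average of pre-trained candidate networks, with weights learned from data, and named the scheme SWEEN.

Their main result (Theorem 2 of their paper) says that the learned ensemble competes with every mixture of networks whose mixing distribution has bounded density with respect to the law of the candidates. Three errors must be controlled, because the candidates, the training examples and the noise samples are all finite in number. The original proof uses nine lemmas and an auxiliary theorem. It includes three arguments based on McDiarmid's inequality, a symmetrization, and three results imported from Bartlett and Mendelson (2002), among them a contraction theorem for the Gaussian complexity of vector-valued classes.

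In this paper, we replace that machinery with one elementary fact: an average of $m$ independent copies of a random vector lies at expected distance $O(1/\sqrt m)$ from its mean. We use it to approximate a mixture by the candidates, to bound the bias caused by the noise, and to reduce the simplex of weights to fewer than $4^K$ points. A union bound finishes the proof.

We make three contributions:

1. We prove the guarantee of Liu et al. in full, for Lipschitz losses that need not be convex, and with logarithmic dependence on the failure probability. The deepest result we quote is Hoeffding's inequality for real random variables.
2. The proof gives an explicit bound (Theorem 2) that lowers the requirement on each of $K$, $n$ and $s$.
3. We recover their result on the $\gamma$-robustness index, with the same improvement in $K$ (Corollary 1).

## 2 Related Work

Each device in our proof has been used before. Our contribution is to combine them into a short argument for this theorem.

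**Ensembles of smoothed classifiers** &emsp; The setting and the theorem are due to Liu et al. (2020), and theirs is the only earlier proof that we know of. It adapts the analysis of random features by Rahimi and Recht (2008). From these two papers we keep the split into approximation and estimation errors, and the weighting of candidates by a density ratio. Horváth et al. (2022) and Yang et al. (2022) study other aspects of smoothed ensembles, namely variance reduction and conditions for certified robustness.

**Sampling from convex combinations** &emsp; Replacing a convex combination by an average of randomly drawn terms is Maurey's empirical method (Pisier, 1981). Schapire et al. (1998) combine it with a union bound to control voting classifiers, and our reduction to a finite grid is their argument. Lecué (2013) uses the same kind of grid for convex aggregation under the squared loss. One could instead use the vector contraction inequality of Maurer (2016), but that route keeps symmetrization, bounded differences and a contraction theorem.

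**Monte Carlo estimation** &emsp; Our approximating ensemble is the self-normalized importance sampling estimator. We bound its error by the usual comparison with the unnormalized estimator; see Theorem 2.1 of Agapiou et al. (2017). Raising the confidence by independent repetition is standard, and Cao and Lan (2026) apply it to groups of randomly sampled models. Treating an inner Monte Carlo average as a bias in an outer i.i.d. average follows Hu et al. (2020), whose general bound is the closest precedent for our Lemma 2. They use a metric net, which in our setting would cost an extra factor $\log(1/\varepsilon)$ in $n$.

## 3 Preliminaries

**Notation** &emsp; The labels are $\mathcal Y=\{1,\dots,M\}$ with $M\ge2$, and $\mathcal D$ is a distribution on $\mathbb R^d\times\mathcal Y$. We write $\Delta_k$ for the set of probability vectors in $\mathbb R^k$, and $\Delta$ for $\Delta_M$. The norm $\|\cdot\|$ is Euclidean, so points of $\Delta$ have norm at most $1$ and $\Delta$ has diameter $\sqrt2$. Logarithms are natural, and all given functions are jointly measurable.

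**Smoothed networks and mixtures** &emsp; Each parameter $\theta\in\Theta$ gives a network $f(\cdot;\theta):\mathbb R^d\to\Delta$ and its smoothing
$$g(x;\theta)=\mathbb E_{\delta\sim\mathcal N(0,\sigma^2I)}f(x+\delta;\theta)\in\Delta .$$
Fix a distribution $p$ on $\Theta$. The class $\mathscr F_p$ consists of the mixtures
$$\phi(x)=\mathbb E_{\theta\sim p}[\beta(\theta)g(x;\theta)],\qquad \beta\ge0,\quad \mathbb E_p\beta=1,\quad \|\phi\|_p:=\sup\beta<\infty .$$
Here $\beta$ is the ratio that Liu et al. write as $w(\theta)/p(\theta)$. If $\phi$ has several representations, any one may be fixed. Note that $\|\phi\|_p\ge1$.

**Sample means** &emsp; For i.i.d. square-integrable random vectors $Z_1,\dots,Z_m$,
$$\mathbb E\Big\|\frac1m\sum_{j=1}^mZ_j-\mathbb EZ_1\Big\|\le\sqrt{\frac{\mathbb E\|Z_1\|^2}{m}}. \tag{1}$$
Indeed, the cross terms vanish when the squared norm is expanded, so its expectation is $(\mathbb E\|Z_1\|^2-\|\mathbb EZ_1\|^2)/m$, and Cauchy–Schwarz gives (1). For vectors in $\Delta$, the right side of (1) is at most $1/\sqrt m$. We also need one classical tail bound.

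**Theorem 1** (Hoeffding, 1963). *If $\bar X$ is the average of $n$ independent random variables with values in $[0,B]$, then $\mathbb P(|\bar X-\mathbb E\bar X|\ge t)\le2\exp(-2nt^2/B^2)$ for every $t>0$.*

## 4 The guarantee for SWEEN

This section recalls the training problem and states our results. Appendix A contains the complete proofs.

### 4.1 Overview

Draw candidates $\theta_1,\dots,\theta_K\sim p$, examples $(x_1,y_1),\dots,(x_n,y_n)\sim\mathcal D$, and noise vectors $\delta_{ijk}\sim\mathcal N(0,\sigma^2I)$ for $i\le n$, $j\le s$, $k\le K$, all independently. The SWEEN model with weights $w\in\Delta_K$ is
$$\phi_w(x)=\sum_{k=1}^Kw_k\,g(x;\theta_k).$$
During training, the unknown value $g(x_i;\theta_k)$ is replaced by
$$\hat g_{ik}=\frac1s\sum_{j=1}^sf(x_i+\delta_{ijk};\theta_k)\in\Delta .$$

**Definition 1** (Risk and empirical risk). Given a loss $l:\Delta\times\mathcal Y\to\mathbb R$, set
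$$\mathcal R[\phi]=\mathbb E_{(x,y)\sim\mathcal D}\,l(\phi(x),y),\qquad \mathcal R_{emp}(w)=\frac1n\sum_{i=1}^nl\Big(\sum_{k=1}^Kw_k\hat g_{ik},\,y_i\Big).$$

Our only assumption on the loss is that every $l(\cdot,y)$ is $L$-Lipschitz on $\Delta$, for some $L>0$. In particular $\mathcal R_{emp}$ is continuous and attains its minimum on $\Delta_K$.

### 4.2 Risk of the trained model

The first lemma says that good weights exist.

**Lemma 1** (Approximation). *Let $\phi\in\mathscr F_p$, and let $b$ be an integer with $1\le b\le K$. With probability at least $1-e^{-b}$ over the candidates, some $w\in\Delta_K$ satisfies*
$$\mathcal R[\phi_w]\le\mathcal R[\phi]+8L\sqrt{b\|\phi\|_p/K}.$$

The second says that the empirical risk is accurate for all weights at once.

**Lemma 2** (Estimation). *Fix the candidates, and suppose that $0\le l\le\sqrt2L$. With probability at least $1-e^{-K}$ over the examples and the noise, every $w\in\Delta_K$ satisfies*
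$$|\mathcal R_{emp}(w)-\mathcal R[\phi_w]|\le L\Big(\frac2{\sqrt K}+2\sqrt{\frac Kn}+\frac1{\sqrt s}\Big).$$

The condition $0\le l\le\sqrt2L$ is only a normalization, and the theorem does not require it.

**Theorem 2.** *Let every $l(\cdot,y)$ be $L$-Lipschitz on $\Delta$. Let $\eta\in(0,1)$ and $b=\lceil\log(2/\eta)\rceil$.*

*(a) For each $\phi\in\mathscr F_p$ and all $K,n,s\ge1$, with probability at least $1-\eta$, every minimizer $\hat w$ of $\mathcal R_{emp}$ on $\Delta_K$ satisfies*
$$\mathcal R[\phi_{\hat w}]-\mathcal R[\phi]\le L\Big(12\sqrt{\frac{b\|\phi\|_p}K}+4\sqrt{\frac Kn}+\frac2{\sqrt s}\Big). \tag{2}$$

*(b) Given $\varepsilon>0$, choose $\phi_0\in\mathscr F_p$ with $\mathcal R[\phi_0]<\inf_{\mathscr F_p}\mathcal R+\varepsilon/4$. If*
$$K\ge\Big(\frac{48L}\varepsilon\Big)^2b\|\phi_0\|_p,\qquad n\ge\Big(\frac{16L}\varepsilon\Big)^2K,\qquad s\ge\Big(\frac{8L}\varepsilon\Big)^2, \tag{3}$$
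*then, with probability at least $1-\eta$, every minimizer $\hat w$ satisfies*
$$\mathcal R[\phi_{\hat w}]-\inf_{\phi\in\mathscr F_p}\mathcal R[\phi]<\varepsilon. \tag{4}$$
*If the infimum is attained, $K=O(\varepsilon^{-2})$ candidates suffice.*

This contains Theorem 2 of Liu et al. For a bounded Lipschitz loss, that theorem asserts (4) with probability at least $1-\eta$ when $K$ is large enough, $n=\Omega(K^2/\varepsilon^2)$ and $s=\Omega(\log(Kn)/\varepsilon^2)$. It adds that $K=O(\varepsilon^{-4})$ suffices when the infimum is attained.

To deduce it, suppose that $n\ge cK^2/\varepsilon^2$ and $s\ge c\log(Kn)/\varepsilon^2$ for any fixed $c>0$. The last two conditions in (3) then hold as soon as $cK\ge256L^2$ and $c\log K\ge64L^2$. This threshold on $K$ does not involve $\varepsilon$, so both assertions follow from part (b).

### 4.3 Certified robustness

Let $\Phi$ be the standard normal distribution function, let $D<\infty$ be the diameter of the input space, and let $\mathrm{clip}(t;u,v)$ be the point of $[u,v]$ nearest to $t$. The certified radius that Liu et al. assign to a smoothed model $\phi$ at $(x,y)$ is $q(\phi(x),y)$, where
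$$q(z,y)=\mathrm{clip}\Big(\frac\sigma2\Big[\Phi^{-1}(z_y)-\Phi^{-1}\big(\max_{k\ne y}z_k\big)\Big];0,D\Big), \tag{5}$$
with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$. Their $\gamma$-robustness index is $\mathcal I_\gamma(\phi)=\mathbb E_{(x,y)\sim\mathcal D}\,\gamma(q(\phi(x),y))$. The following statement is their Lemma 1, with $\varepsilon^{-2}$ in place of $\varepsilon^{-4}$.

**Corollary 1.** *Let $\gamma$ be Lipschitz, $\varepsilon>0$ and $\eta\in(0,1)$. For all large $K$, with probability at least $1-\eta$ over the candidates, some $w\in\Delta_K$ satisfies $\mathcal I_\gamma(\phi_w)>\sup_{\mathscr F_p}\mathcal I_\gamma-\varepsilon$. If the supremum is attained, $K=O(\varepsilon^{-2})$ candidates suffice.*

## 5 Conclusions

The optimization guarantee for SWEEN follows from the variance of a sample mean, two textbook tail bounds and a union bound. The sharper rates come from the same steps that shorten the proof. Normalizing the importance weights by the triangle inequality preserves the rate $K^{-1/2}$. Random rounding of the weights makes $n$ linear in $K$. Bounding the noise only in expectation removes the factor $\log(Kn)$ from $s$. We do not claim that these rates are optimal.

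## A Proofs

### A.1 Proof of Lemma 1

Let $\beta$ represent $\phi$ and put $C=\|\phi\|_p$, so that $\mathbb E\beta^2\le C\,\mathbb E\beta=C$. Take the first $m=\lfloor K/b\rfloor\ge K/(2b)$ candidates and form the sample means
$$S=\frac1m\sum_{k=1}^m\beta(\theta_k),\qquad T(x)=\frac1m\sum_{k=1}^m\beta(\theta_k)g(x;\theta_k),$$
whose expectations are $1$ and $\phi(x)$. We have $T=S\psi$ for a SWEEN model $\psi$ built from these candidates: take $\psi=T/S$ if $S>0$, and $\psi=g(\cdot;\theta_1)$ otherwise. Since $\|\psi(x)\|\le1$,
$$\|\psi(x)-\phi(x)\|\le|1-S|+\|T(x)-\phi(x)\|.$$
By (1), each term on the right has expectation at most $\sqrt{C/m}$. Hence $U=\mathbb E_{(x,y)\sim\mathcal D}\|\psi(x)-\phi(x)\|$ satisfies $\mathbb EU\le2\sqrt{C/m}\le\sqrt{8bC/K}$. Since $\mathcal R[\psi]-\mathcal R[\phi]\le LU$, Markov's inequality applied to $U$ gives
$$\mathbb P\Big(\mathcal R[\psi]-\mathcal R[\phi]>8L\sqrt{bC/K}\Big)\le\frac1{\sqrt8}<\frac1e .$$
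Apply this construction to $b$ disjoint blocks of $m$ candidates. The blocks are independent, so the probability that all of them fail is at most $e^{-b}$. ∎

### A.2 Proof of Lemma 2

Write $H(w)=\mathcal R_{emp}(w)-\mathcal R[\phi_w]$.

*One weight vector.* Fix $w\in\Delta_K$. Given $(x_i,y_i)$, the vector $\sum_kw_k\hat g_{ik}$ is the average over $j\le s$ of the i.i.d. vectors $\sum_kw_kf(x_i+\delta_{ijk};\theta_k)\in\Delta$, which have mean $\phi_w(x_i)$. By (1) and the Lipschitz property, $|\mathbb EH(w)|\le L/\sqrt s$. The $n$ losses averaged in $\mathcal R_{emp}(w)$ are independent and lie in $[0,\sqrt2L]$. Theorem 1 therefore shows that
$$|H(w)|\le2L\sqrt{K/n}+L/\sqrt s \tag{6}$$
except with probability at most $2e^{-4K}$.

*A finite grid.* The set $G=\{v\in\Delta_K:Kv\in\mathbb Z^K\}$ has $\binom{2K-1}{K}\le2^{2K-1}$ elements. So (6) holds at every point of $G$, except with probability at most $4^Ke^{-4K}\le e^{-K}$. From now on, fix examples and noise for which it does.

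*All weight vectors.* Given any $w\in\Delta_K$, draw $K$ indices independently with distribution $w$, and let $v\in G$ be their vector of relative frequencies. For any $a_1,\dots,a_K\in\Delta$, the vector $\sum_kv_ka_k$ is an average of $K$ i.i.d. points of $\Delta$ with mean $\sum_kw_ka_k$. By (1), for every label $y$,
$$\mathbb E_v\Big|l\Big(\sum_kv_ka_k,y\Big)-l\Big(\sum_kw_ka_k,y\Big)\Big|\le\frac L{\sqrt K}.$$
Use this once with $a_k=\hat g_{ik}$ and $y=y_i$, averaging over $i$, and once with $a_k=g(x;\theta_k)$, integrating over $(x,y)\sim\mathcal D$. The two bounds give $\mathbb E_v|H(v)-H(w)|\le2L/\sqrt K$. Every possible value of $v$ satisfies (6), so
$$|H(w)|\le\frac{2L}{\sqrt K}+\mathbb E_v|H(v)|\le L\Big(\frac2{\sqrt K}+2\sqrt{\frac Kn}+\frac1{\sqrt s}\Big).\qquad∎$$

### A.3 Proof of Theorem 2

Subtracting $\min_{z\in\Delta}l(z,y)$ from each $l(\cdot,y)$ changes neither the minimizers of $\mathcal R_{emp}$ nor any difference of risks. As $\Delta$ has diameter $\sqrt2$, we may thus assume $0\le l\le\sqrt2L$. If $K<b$, the right side of (2) exceeds $12L$ and (2) is trivial, so let $K\ge b$.

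The conclusions of Lemmas 1 and 2 hold together with probability at least $1-e^{-b}-e^{-K}\ge1-\eta$. On this event, let $w$ be the weights from Lemma 1, and let $\xi$ be the error bound in Lemma 2. Every minimizer $\hat w$ satisfies
$$\mathcal R[\phi_{\hat w}]\le\mathcal R_{emp}(\hat w)+\xi\le\mathcal R_{emp}(w)+\xi\le\mathcal R[\phi_w]+2\xi\le\mathcal R[\phi]+8L\sqrt{b\|\phi\|_p/K}+2\xi .$$
Since $b\|\phi\|_p\ge1$, this implies (2).

For (b), apply (a) to $\phi_0$. Under (3), each of the three terms in (2) contributes at most $\varepsilon/4$, and (4) follows. If the infimum is attained, take $\phi_0$ to be a minimizer. Then $\|\phi_0\|_p$ does not depend on $\varepsilon$, and the threshold for $K$ in (3) is $O(\varepsilon^{-2})$. ∎

### A.4 Proof of Corollary 1

It is enough to show that $q(\cdot,y)$ is Lipschitz on $\Delta$. The loss $l=-\gamma\circ q$ is then Lipschitz and has risk $-\mathcal I_\gamma$. The corollary follows from Lemma 1 with $b=\lceil\log(1/\eta)\rceil$, applied to a mixture whose index is within $\varepsilon/2$ of the supremum, or to a maximizer if there is one.

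Liu et al. derive the Lipschitz property from Zhai et al. (2020), and we check it directly. Put
$$\rho=2D/\sigma,\qquad \tau=\rho-\Phi^{-1}(1/M)\ge\rho,\qquad h(t)=\mathrm{clip}(\Phi^{-1}(t);-\tau,\tau).$$
The function $h$ is nondecreasing and Lipschitz on $[0,1]$, with constant $\sqrt{2\pi}\,e^{\tau^2/2}$. We claim that replacing $\Phi^{-1}$ by $h$ in (5) leaves $q$ unchanged.

Write $a=z_y$ and $a'=\max_{k\ne y}z_k$. If $a\le a'$, both versions of $q$ vanish. If $a>a'$, then $a\ge1/M$ and $a'\le1/2$. Hence $\Phi^{-1}(a)$ and $h(a)$ are at least $\rho-\tau$, while $\Phi^{-1}(a')$ and $h(a')$ are at most $0$. The replacement can therefore matter only if $\Phi^{-1}(a)>\tau$ or $\Phi^{-1}(a')<-\tau$. In either case the square bracket in (5) is at least $\rho$ before and after the replacement, so both versions equal $D$.

This proves the claim, and $q(\cdot,y)$ is therefore a composition of Lipschitz maps. ∎
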